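\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\setlist[enumerate]{label=(\alph*),leftmargin=*}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gq}{\mathrm{Gq}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathrm{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\grad}{grad}

\title{The Canonical-Like Metric on Generalized Quadratic Matrix Manifolds:\\ Collapse at Infinity and Diameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the canonical-like metric, with parameter $\beta>0$, on the manifold of real $n\times p$ matrices with $X^\top QX=P$.
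Here $P$ and $Q$ are nonsingular and both symmetric or both skew-symmetric, $p<n$, and the manifold is noncompact.
We prove that every connected component has finite diameter.
Its metric completion is its one-point compactification exactly when $P$ is not definite and $Q$ has Witt index at least two.
This includes every symplectic Stiefel manifold with $p<n$.
The diameter of that manifold is at most $\Gamma(1/4)^2/(2\sqrt\pi)=3.708\ldots$ for all $n$, $p$, and $\beta$, with equality when $\beta\ge1$ and $p\ge26$.
For $\beta\ge1$, two random orthosymplectic matrices lie at exactly this distance and are joined by no shortest path, with probability tending to one as $p\to\infty$.
On all the manifolds considered, the exponential map is nowhere defined on a whole tangent space, and no coercive function has a bounded Riemannian Hessian.
\end{abstract}

\section{Introduction}

Fix nonsingular matrices $P\in\R^{p\times p}$ and $Q\in\R^{n\times n}$ with $P^\top=\varrho P$ and $Q^\top=\varrho Q$, where $\varrho=\pm1$.
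The generalized quadratic matrix manifold is
\[
\Gq(P,Q)=\{X\in\R^{n\times p}:X^\top QX=P\}.
\]
Its instances include the Stiefel manifold, the indefinite Stiefel manifold, and the symplectic Stiefel manifold $\mathrm{Sp}(p,n)=\Gq(J_p,J_n)$, where $J_m$ is the standard symplectic matrix of order $m$.
Peng and Gao~\cite{PG} treat all of them under the canonical-like metric
\begin{equation}\label{eq:metric}
\|Z\|_X^2=\beta\|X^\top QZ\|_\F^2+\|(I_n-XX^\dagger)Z\|_\F^2,\qquad X^\dagger=(X^\top X)^{-1}X^\top,\quad\beta>0.
\end{equation}
They obtain explicit gradients, Hessians, and second-order retractions, and they ask for convergence guarantees in the unbounded cases.

These results are local.
Their usual global counterparts are geodesics defined for all time, shortest paths between any two points, and uniform bounds on the Hessians of objectives.
We show that none of these can be expected from~\eqref{eq:metric} when $p<n$ and the manifold is noncompact, and we determine the geometry that occurs instead.

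The hyperbola gives a first hint.
For $P=1$ and $Q=\mathrm{diag}(1,-1)$, the curve $(\cosh t,\sinh t)^\top$ has speed $(\cosh2t)^{-1/2}$.
Its total length is the lemniscate constant
\[
\varpi=2\int_0^1\frac{\mathrm{d}x}{\sqrt{1-x^4}}=2.622\ldots.
\]
Finite diameter in general is less expected.
The fibers $\{Xh:h^\top Ph=P\}$ of the map $X\mapsto\mathrm{range}(X)$ carry a left-invariant metric, so they are complete and have infinite intrinsic diameter unless $P$ is definite.
Moreover, the orthosymplectic matrices form a compact submanifold of $\mathrm{Sp}(p,n)$ whose intrinsic diameter is at least $2\sqrt p$ for $\beta\ge1$.
Nevertheless, all of $\mathrm{Sp}(p,n)$ lies within distance $1.86$ of a single point at infinity.

For noncompact $\Gq(P,Q)$ with $p<n$, we prove the following.
\begin{enumerate}
\item Every component is incomplete and has finite diameter.
Its completion adds exactly one point if and only if $P$ is not definite and $Q$ has Witt index at least two, and the completion is then compact (Theorem~\ref{thm:completion}).
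\item Let $P$ and $Q$ be orthogonal matrices, as in the standard models.
Every point is within distance $L$ of infinity, where $L=\varpi/2$ for $\varrho=+1$ and $L=\varpi/\sqrt2$ for $\varrho=-1$.
For $\beta\ge1$, this bound is attained in every dimension (Propositions~\ref{prop:upper} and~\ref{prop:lower}).
\item For orthogonal $P$ and $Q$ in the one-point case, each component has diameter at most $2L$.
Equality holds for $\beta\ge1$ once $p\ge15$ in the symmetric case and $p\ge26$ in the skew-symmetric case (Theorem~\ref{thm:diameter}).
\end{enumerate}

Section~\ref{sec:prelim} sets up the notation.
Section~\ref{sec:infinity} estimates the distance to infinity, and Section~\ref{sec:completion} studies the completion.
Section~\ref{sec:diameter} computes the diameter and draws the consequences for optimization.
Section~\ref{sec:conclusion} lists open questions.

\subsection{Existing Results}

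Gao, Son, Absil, and Stykel~\cite[Prop.~4.1]{GSAS} introduced two canonical-like metrics on $\mathrm{Sp}(p,n)$, and~\eqref{eq:metric} is their variant~(II).
It is the variant used for the canonical-like Hessian in~\cite[Sec.~3.1]{GSS}.
Its indefinite analogue appears in~\cite{Tiep,Sato}.
To our knowledge, neither its completion nor its diameter has been determined.

On the compact Stiefel manifold with $p<n$ and $\beta=1$, Mataigne, Absil, and Miolane~\cite[Sec.~6.4]{MAM} found the diameter $\pi\sqrt p$.
The closest precedent that we know for a one-point completion is due to Bauer, Klassen, Preston, and Su~\cite[Thm.~3.13]{BKPS}.
They use a different metric on full-rank matrices, under which all rank-deficient matrices merge into one point.
Table~\ref{tab:cases} places our results next to the classical complete cases.

\begin{table}[ht]
\centering\small
\caption{A component of $\Gq(P,Q)$ under~\eqref{eq:metric}. The last three rows assume $p<n$ and follow from Theorem~\ref{thm:completion}. The Witt index of $Q$ is denoted by $\nu(Q)$.}
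\label{tab:cases}
\begin{tabular}{@{}llll@{}}
\toprule
Case & Complete & Diameter & Added points\\
\midrule
$Q$ definite (compact) & yes & finite & none\\
$p=n$, $Q$ not definite (left-invariant) & yes & infinite & none\\
\midrule
$P$ definite, $Q$ indefinite & no & finite & at least two\\
$P$ indefinite, $\nu(Q)=1$ & no & finite & a compact set that maps onto $S^{n-2}$\\
$P$ not definite, $\nu(Q)\ge2$ & no & finite & exactly one\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries and Notation}\label{sec:prelim}

\subsection{Notation}

From now on, $1\le p<n$ and $\Gq(P,Q)$ is nonempty and noncompact.
Thus $Q$ is not definite, by which we mean that it is skew-symmetric or symmetric indefinite.
We write $\langle x,y\rangle=x^\top Qy$ and call $x$ isotropic if $\langle x,x\rangle=0$.
The Witt index $\nu(Q)$ is $n/2$ for $\varrho=-1$, and it is the smaller of the two inertia indices of $Q$ for $\varrho=+1$.
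The symbols $|\cdot|$, $\|\cdot\|_2$, $\|\cdot\|_\F$, and $\|\cdot\|_*$ denote the Euclidean, spectral, Frobenius, and nuclear norms.
For $V=\mathrm{range}(X)$, we write $V^\perp$ and $V^{\perp_Q}$ for its Euclidean and $Q$-orthogonal complements.
Since $P$ is nonsingular, $\R^n=V\oplus V^{\perp_Q}$.

Let $\M$ be a connected component of $\Gq(P,Q)$, with Riemannian distance $d$ and metric completion $\overline\M$.
Put
\[
\partial\M=\overline\M\setminus\M,\qquad r(X)=\inf_{\xi\in\partial\M}d(X,\xi).
\]
Because $\M$ is closed in $\R^{n\times p}$, a Cauchy sequence has its limit in $\partial\M$ exactly when its matrix norm tends to infinity.
We therefore call $r$ the distance to infinity.

A pair $(P,Q)$ is \emph{normalized} if both matrices are orthogonal.
Every pair is congruent to a normalized one, through a change of variables $X\mapsto C_1XC_2$.
This change is bi-Lipschitz for~\eqref{eq:metric}, because the second term there equals $\min_C\|Z-XC\|_\F^2$.
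\emph{Pairs are normalized unless a statement says otherwise.}
After an isometric change of variables, $P$ and $Q$ are then diagonal signature matrices or standard symplectic matrices.

Let $X^*=P^{-1}X^\top Q$ be the $(P,Q)$-adjoint of~\cite{PG}, so that $X^*X=I_p$.
A tangent vector $Z$ has the \emph{coordinates} $\varOmega=X^*Z$ and $U=(I_n-XX^\dagger)Z$, and
\begin{equation}\label{eq:coordinates}
Z=X\varOmega+(I_n-XX^*)U,\qquad\|Z\|_X^2=\beta\|\varOmega\|_\F^2+\|U\|_\F^2.
\end{equation}
The coordinates range over all pairs with $\varOmega^\top P+P\varOmega=0$ and $X^\top U=0$.

Set $k=1$ for $\varrho=+1$ and $k=2$ for $\varrho=-1$.
For $s\ge1$, define
\[
\varphi(s)=\frac{\sqrt k}{2}\int_s^\infty\frac{\mathrm{d}\lambda}{\sqrt{\lambda^3-\lambda}}=\sqrt k\int_0^{1/\sqrt s}\frac{\mathrm{d}x}{\sqrt{1-x^4}},\qquad L=\varphi(1)=\frac{\sqrt k\,\varpi}{2}<2.
\]
The second integrand is increasing, and $\lambda^3-\lambda\ge(\lambda-1)^3$.
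Hence
\begin{equation}\label{eq:phi}
\sqrt{k/s}\le\varphi(s)\le L/\sqrt s,\qquad\varphi(s)\sqrt{s-1}\le\sqrt k.
\end{equation}

\subsection{Group Actions on the Completion}

Let $\mathcal G$ and $\mathcal H$ be the identity components of $\Gq(Q,Q)$ and $\Gq(P,P)$.
They act on $\M$ by left and right multiplication.
The Lie algebra $\mathfrak g$ of $\mathcal G$ is spanned by the maps
\[
x\wedge y:\ z\mapsto\langle y,z\rangle x-\varrho\langle x,z\rangle y,
\]
and we use the same notation for other forms.
The tangent space at $X$ is $\mathfrak gX$~\cite[Sec.~3.5]{PG}, so $\mathcal G$ acts transitively on $\M$.

\begin{lemma}\label{lem:actions}
The maps $X\mapsto gX$ and $X\mapsto Xh$ have Lipschitz constants at most $\|g\|_2$ and $\|h\|_2^2$.
Both actions extend to jointly continuous actions on $\overline\M$.
The Lie algebra $\mathfrak s(\xi)$ of the stabilizer of $\xi\in\overline\M$ in $\mathcal G$ contains $N\in\mathfrak g$ in each of the following cases.
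\begin{enumerate}
\item There are $\xi_j\to\xi$ and $N_j\to N$ with $N_j\in\mathfrak s(\xi_j)$.
\item There are $Y_j\in\M$ with $Y_j\to\xi$ and $\|NY_j\|_{Y_j}\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Left multiplication preserves $\varOmega$ and multiplies $\|U\|_\F$ by at most $\|g\|_2$, which is at least one.
Right multiplication sends $(\varOmega,U)$ to $(h^{-1}\varOmega h,Uh)$, and $\|h^{-1}\|_2=\|h\|_2$.
The Lipschitz constants are locally bounded and $\M$ is dense, so the extended actions are jointly continuous.
This gives~(a).
For~(b), note that $d(Y_j,\exp(tN)Y_j)\le|t|\exp(|t|\,\|N\|_2)\|NY_j\|_{Y_j}$.
\end{proof}

\section{The Distance to Infinity}\label{sec:infinity}

This section bounds $r(X)$ from above by the degeneracy of $Q$ on $V$, and from both sides by the size of $X$.

\subsection{A Dimension-Free Upper Bound}

Let $\alpha=\alpha(X)\in[0,\pi/2)$ be the largest principal angle between $V$ and $QV$.
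With $a$ and $b$ ranging over unit vectors,
\begin{equation}\label{eq:alpha}
\cos\alpha=\min_{a\in V}|XX^\dagger Qa|,\qquad\sin\alpha=\max_{a\in V,\ b\in V^\perp}b^\top Qa.
\end{equation}

\begin{lemma}\label{lem:vectors}
There are unit vectors $a,a'\in V$ and $b,b'\in V^\perp$ with
\begin{equation}\label{eq:vectors}
Qa=a'\cos\alpha+b\sin\alpha,\qquad Q^\top b=a\sin\alpha+b'\cos\alpha.
\end{equation}
For $\varrho=+1$, they satisfy $a'=\epsilon a$ and $b'=-\epsilon b$ with $\epsilon=\pm1$.
For $\varrho=-1$, they satisfy $a\perp a'$, $b\perp b'$, and $Q^\top b'=a'\sin\alpha-b\cos\alpha$.
\end{lemma}

\begin{proof}
Let $\varrho=+1$.
If $\alpha>0$, take an eigenvector $a$ of $XX^\dagger Q|_V$ with eigenvalue $\epsilon\cos\alpha$.
The first equation defines $b$, and $Q^2=I_n$ gives the second.
If $\alpha=0$, the nonzero spaces $V$ and $V^\perp$ are $Q$-invariant.
As $Q$ is indefinite, they contain eigenvectors $a$ and $b$ with opposite eigenvalues.

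For $\varrho=-1$, take a maximizing pair in~\eqref{eq:alpha}.
It is a singular pair of $(I_n-XX^\dagger)Q:V\to V^\perp$, so~\eqref{eq:vectors} defines unit vectors $a'$ and $b'$.
The orthogonality follows from $a^\top Qa=b^\top Qb=0$.
Applying $Q^\top=-Q$ to the second equation gives the last identity.
\end{proof}

\begin{proposition}\label{prop:upper}
For every $\beta>0$ and $X\in\M$,
\[
r(X)\le\varphi\bigl(1/\cos\alpha(X)\bigr)\le L\sqrt{\cos\alpha(X)}\le L.
\]
In particular, $\partial\M\ne\emptyset$.
\end{proposition}

\begin{proof}
Consider the positive continuous function
\[
\psi(X)=\varphi\bigl(1/\cos\alpha(X)\bigr)=\frac{\sqrt k}2\int_{\alpha(X)}^{\pi/2}\frac{\mathrm{d}t}{\sqrt{\cos t}}.
\]

\textit{Step 1: Find a descent direction at every point.}
Put $U_0=b'(X^\dagger a)^\top-b(X^\dagger a')^\top$.
Since $P$ is orthogonal,
\[
|X^\dagger a|\,|X^\dagger a'|\ge(X^\dagger a')^\top P(X^\dagger a)=a'^\top Qa=\cos\alpha.
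\]
By Lemma~\ref{lem:vectors}, $\|U_0\|_\F^2$ equals $4|X^\dagger a|^2$ for $\varrho=+1$ and $|X^\dagger a|^2+|X^\dagger a'|^2$ for $\varrho=-1$.
In both cases, $\|U_0\|_\F^2\ge4\cos\alpha/k$.

Take a unit-speed curve $X(t)$ from $X$ whose initial velocity has the coordinates $\varOmega=0$ and $U=U_0/\|U_0\|_\F$.
The derivative of $XX^\dagger$ at $t=0$ is $K+K^\top$, where $K=UX^\dagger$.
Project $a$ and $b$ onto $\mathrm{range}(X(t))$ and its Euclidean complement, respectively, and normalize them.
The resulting curves have $\dot a(0)=Ka$ and $\dot b(0)=-K^\top b$.
By~\eqref{eq:vectors},
\[
\frac{\mathrm{d}}{\mathrm{d}t}\Big|_{t=0}b(t)^\top Qa(t)=(b'^\top Ka-b^\top Ka')\cos\alpha=\|U_0\|_\F\cos\alpha.
\]
Now~\eqref{eq:alpha} gives $\alpha(X(t))\ge\alpha+t\|U_0\|_\F+o(t)$.
Hence $\psi(X(t))\le\psi(X)-t+o(t)$ as $t\downarrow0$.

\textit{Step 2: Apply Ekeland's principle.}
Suppose that $\psi(X)<r(X)$, where $r=\infty$ is allowed.
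Choose $R<r(X)$ and $0<\lambda<1$ with $\psi(X)<\lambda R$.
The closed ball of radius $R$ about $X$ in $\overline\M$ is complete and lies in $\M$.
Ekeland's principle~\cite{Ekeland} gives a point $Y$ of this ball such that
\[
\psi(Y)+\lambda d(X,Y)\le\psi(X),\qquad\psi(Y')\ge\psi(Y)-\lambda d(Y,Y')
\]
for all $Y'$ in the ball.
The first inequality gives $d(X,Y)<R$.
The second then contradicts Step~1 at $Y$.
The remaining bounds follow from~\eqref{eq:phi}.
\end{proof}

\subsection{A Matching Lower Bound}

Define
\[
s(X)=1+\frac{\|X\|_\F^2-p}{k},\qquad\mathcal K=\{X\in\M:X^\top X=I_p\}.
\]
The set $\mathcal K$ is nonempty.
Indeed, $\Gq(P,Q)$ contains a matrix with orthonormal columns, and $\Gq(Q,Q)$ acts transitively by Witt's theorem.
By the polar decomposition, each component of that group contains an orthogonal matrix.
For $\mathrm{Sp}(p,n)$, the elements of $\mathcal K$ are the orthosymplectic matrices.

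We use the matrices
\[
G=X^\top X,\quad G'=P^{-1}GP,\quad A=\tfrac12(G+G'),\quad B=\tfrac12(G-G'),\quad\varDelta=(X^*-X^\dagger)^\top.
\]
They satisfy $X^\top\varDelta=0$, and $X^*U=\varDelta^\top U$ whenever $X^\top U=0$.
Since $G+G^{-1}\succeq2I_p$,
\begin{equation}\label{eq:Delta}
0\preceq\varDelta^\top\varDelta=G'-G^{-1}\preceq2(A-I_p).
\end{equation}
In particular, $s\ge1$.
The matrix $A$ commutes with $P$.
Its eigenvalues can therefore be listed as $1+d_i$, each repeated $k$ times, with $d_i\ge0$ and $\sum d_i=s-1$.
For a convex function $\chi$ on $[1,\infty)$ with $\chi(1)=0$, superadditivity gives
\begin{equation}\label{eq:convex}
\tr\chi(A)\le k\chi(s).
\end{equation}
Together with~\eqref{eq:Delta}, this yields
\begin{equation}\label{eq:Delta-norms}
\|\varDelta\|_\F^2\le2k(s-1),\qquad\|\varDelta G^{1/2}\|_\F^2=\tr(A^2-B^2-I_p)\le k(s^2-1).
\end{equation}

\begin{proposition}\label{prop:lower}
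For every $\beta>0$, the gradient of $s$ has the coordinates $\frac2k(B/\beta,-\varDelta G)$, and
\begin{equation}\label{eq:grad}
\|\grad s\|_X^2=\frac4{k^2}\Bigl(\tr(A^3-A)-\tr\bigl((A-\beta^{-1}I_p)B^2\bigr)\Bigr).
\end{equation}
If $\beta\ge1$, then $\varphi\circ s$ is $1$-Lipschitz and $r(X)\ge\varphi(s(X))\ge k/\|X\|_\F$.
In that case, $r=L$ on $\mathcal K$.
\end{proposition}

\begin{proof}
The Frobenius projection of $G$ onto the space of admissible $\varOmega$ is $B$.
By~\eqref{eq:coordinates},
\[
\tfrac k2\,\mathrm{D}s(X)[Z]=\tr(X^\top Z)=\tr(B\varOmega)-\tr(G\varDelta^\top U).
\]
This identifies the gradient.
Conjugation by $P$ exchanges $G$ and $G'$, so
\[
\|\varDelta G\|_\F^2=\tfrac12\tr(G^2G'+G'^2G)-\tr G=\tr(A^3-AB^2-A),
\]
which proves~\eqref{eq:grad}.

For $\beta\ge1$, the last trace in~\eqref{eq:grad} is nonnegative because $A\succeq I_p$.
Then~\eqref{eq:convex} gives $\|\grad s\|_X^2\le4(s^3-s)/k$.
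Thus the continuous function $\varphi\circ s$ has gradient norm at most one where $s>1$, and it equals $L$ elsewhere.
It is therefore $1$-Lipschitz.
It tends to zero at $\partial\M$, so $r\ge\varphi\circ s$.
The other assertions follow from~\eqref{eq:phi}, $p\ge k$, and Proposition~\ref{prop:upper}.
\end{proof}

\subsection{Decay at Infinity}\label{sec:decay}

The angle $\alpha$ is constant on fibers, so Proposition~\ref{prop:upper} alone does not force $r$ to vanish at infinity.
In this subsection and in Sections~\ref{sec:fibers} and~\ref{sec:stabilizers}, \emph{we assume that $P$ is not definite}.

Let $e\in\R^p$ be a unit vector with $e^\top Pe=0$, and put $f=P^\top e$.
Then $e$ and $f$ are orthonormal and $P$-isotropic, with $e^\top Pf=1$ and $P^\top f=\varrho e$.
Every vector of $\R^p$ lies in the span of such a pair.
For $\varrho=+1$, the pair is $(c_+\pm c_-)/\sqrt2$ with suitable unit eigenvectors $c_\pm$ of $P$.
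Consequently,
\begin{equation}\label{eq:large-column}
\max_e|Xe|\ge\|X\|_2/\sqrt2.
\end{equation}
Write
\[
u=Xe,\qquad v=Xf,\qquad V_1=\{Xc:f^\top c=0\}.
\]
Then $u\in V_1$ and $u^{\perp_Q}=V_1\oplus V^{\perp_Q}$.
For $w\in V^{\perp_Q}$, the classical Eichler transformations give the curve
\begin{equation}\label{eq:Eichler}
X_\tau=\exp(\tau\,w\wedge u)X=X+\bigl(\tau w-\tfrac12\tau^2\langle w,w\rangle u\bigr)f^\top.
\end{equation}
The range of $X_\tau$ is $V_\tau=V_1+\R(v+\tau w)$.
The velocity has $\varOmega=0$, and the speed is the Euclidean distance $\dist(w,V_\tau)$.

\begin{proposition}\label{prop:decay}
If $|u|\ge1$, there is $X'\in\M$ with
\[
d(X,X')\le\frac{1+2\log|u|}{|u|},\qquad\cos\alpha(X')\le\frac1{|u|^2}.
\]
Hence $r(X)\le(3+2\log|u|)/|u|$.
For every $X$, we have $r(X)\le4|Xe|^{-1/2}$.
\end{proposition}

\begin{proof}
The vector $z_0=Q^\top u/|u|^2$ has $\langle u,z_0\rangle=1$ and $|z_0|=1/|u|$, and it is Euclidean orthogonal to $u^{\perp_Q}$.
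Since $v-z_0\in u^{\perp_Q}$, we can choose $w\in V^{\perp_Q}$ and $\tau_0\ge0$ with
\[
\dist(w,V_1)=1,\qquad v\in z_0+\tau_0w+V_1.
\]
Then $z_0+(\tau_0+\tau)w\in V_\tau$, so~\eqref{eq:Eichler} has speed at most $\min\{1,1/(\tau|u|)\}$.
Its length on $0\le\tau\le|u|$ is at most $(1+2\log|u|)/|u|$.

The functional $\langle u,\cdot\rangle$ vanishes on $V_1$ and equals one at $v+\tau w$.
Its norm on $V_\tau$ is therefore $1/\dist(v+\tau w,V_1)\le1/\tau$.
Taking $a=u/|u|$ in~\eqref{eq:alpha} gives $\cos\alpha(X_\tau)\le1/(\tau|u|)$.
We take $X'=X_{|u|}$ and apply Proposition~\ref{prop:upper} at $X'$.
The last assertion uses $3+2\log x\le4\sqrt x$ for $x\ge1$, and $r\le L$ when $|u|<1$.
\end{proof}

\section{The Metric Completion}\label{sec:completion}

We first show that $\mathcal H$ fixes every boundary point.
We then construct boundary points with large stabilizers in $\mathcal G$.
When $\nu(Q)\ge2$, these stabilizers turn out to be all of $\mathcal G$.

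\subsection{Collapse of the Fibers}\label{sec:fibers}

\begin{proposition}\label{prop:fibers}
If $P$ is not definite, then $\xi h=\xi$ for all $\xi\in\partial\M$ and $h\in\mathcal H$.
Consequently,
\begin{equation}\label{eq:displacement}
d(X,Xh)\le(1+\|h\|_2^2)\,r(X).
\end{equation}
\end{proposition}

\begin{proof}
\textit{Step 1: Append $k$ columns that almost lie in $V$.}
Fix $X$, and put $\delta=\sqrt{\cos\alpha(X)}$.
Let $Y=Q^\top b/\delta$ for $\varrho=+1$ and $Y=Q^\top[b,b']/\delta$ for $\varrho=-1$.
Lemma~\ref{lem:vectors} gives
\[
X^\top QY=0,\qquad P_0:=Y^\top QY\in\{1,-1,J_2\},\qquad\|(I_n-XX^\dagger)Y\|_2=\delta.
\]
Set $S=[X,Y]$, $C=X^\dagger Y$, and $K=\left[\begin{smallmatrix}-C\\I_k\end{smallmatrix}\right]$, so that $\|SK\|_2=\delta$.
For $W\in\R^{k\times p}$, the matrix
\[
\varLambda(W)=\begin{bmatrix}0&-P^{-1}W^\top P_0\\W&0\end{bmatrix}
\]
lies in the Lie algebra of the isometry group of $\hat P=\mathrm{blkdiag}(P,P_0)$.
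For piecewise constant $W(t)$, solve
\begin{equation}\label{eq:control}
\dot\gamma=\gamma\varLambda(W),\qquad\gamma(0)=I_{p+k},
\end{equation}
and write $S\gamma(t)=[X(t),Y(t)]$.
Then $X(t)\in\M$, and $\dot X=Y(t)W$ has $\varOmega=0$.
If $K_1(t)$ and $K_2(t)$ are the upper and lower blocks of $\gamma(t)^{-1}K$, then $SK=X(t)K_1+Y(t)K_2$.
Whenever $K_2$ is invertible, it follows that
\begin{equation}\label{eq:cheap}
\|\dot X\|_{X(t)}\le\|SK\|_2\,\|K_2(t)^{-1}\|_2\,\|W\|_\F.
\end{equation}
This estimate holds for any $(p+k)\times k$ matrix $K$.

\textit{Step 2: Make $K$ bounded.}
By the polar decomposition, there is a constant $W$ with orthonormal rows and $WC=(C^\top C)^{1/2}$.
We have $WP^{-1}W^\top P_0=\lambda I_k$ with $|\lambda|\le1$.
For $k=2$, this holds because every skew-symmetric matrix of order two is a multiple of $J_2$.
Summing the series of $\exp(-t\varLambda(W))$ gives
\[
K_2(t)=\cos(\sqrt\lambda\,t)\,I_k+\frac{\sin(\sqrt\lambda\,t)}{\sqrt\lambda}(C^\top C)^{1/2},
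\]
where the coefficients are read as power series in $\lambda$.
Hence $K_2(t)\succeq\frac12I_k$ on $[0,1]$, and $K_2(1)\succeq\frac12(I_k+(C^\top C)^{1/2})$.

Put $\tilde X=X(1)$, $\tilde S=S\gamma(1)$, and $\tilde K=\gamma(1)^{-1}KK_2(1)^{-1}$.
The lower block of $\tilde K$ is $I_k$.
The matrix $K^\top K=I_k+C^\top C$ commutes with $K_2(1)$, so $\|KK_2(1)^{-1}\|_2\le2$.
Also $\|\gamma(1)^{-1}\|_2\le\exp(1)<3$.
Thus
\[
d(X,\tilde X)\le2\sqrt k\,\delta,\qquad\|\tilde K\|_2\le6,\qquad\|\tilde S\tilde K\|_2\le2\delta.
\]

\textit{Step 3: Move along the fiber.}
The matrices $\varLambda(W)$ form the span of the $x\wedge y$ with $x\in\R^p\oplus0$ and $y\in0\oplus\R^k$, taken with respect to $\hat P$.
For such vectors,
\[
[x\wedge y,\,x'\wedge y']=-\varrho\bigl(\langle y,y'\rangle_{\hat P}\,x\wedge x'+\langle x,x'\rangle_{\hat P}\,y\wedge y'\bigr).
\]
Taking $y=y'$ or $x=x'$ shows that they generate the whole Lie algebra.
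The Chow--Rashevskii theorem states that bracket-generating vector fields join any two points of a connected manifold by a concatenation of their integral curves~\cite[Ch.~2]{Montgomery}.
We apply it to a small connected neighborhood of the identity.
For every $h\in\mathcal H$ close enough to $I_p$, it gives a solution of~\eqref{eq:control} that ends at $\mathrm{blkdiag}(h,I_k)$ and satisfies $\|\gamma(t)^{-1}-I\|_2\le1/12$ throughout.
This solution depends only on $h$ and $\hat P$.

Along it, the lower block of $\gamma^{-1}\tilde K$ stays within $1/2$ of $I_k$.
Applying~\eqref{eq:cheap} to $\tilde S$ and $\tilde K$ gives $d(\tilde X,\tilde Xh)\le C_h\delta$, with $C_h$ independent of $X$.

By~\eqref{eq:large-column} and Proposition~\ref{prop:decay}, every $\xi\in\partial\M$ is a limit of points $X_j$ with $\cos\alpha(X_j)\to0$.
Both $\tilde X_j$ and $\tilde X_jh$ then converge to $\xi$.
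Thus a neighborhood of the identity fixes $\xi$, and so does the connected group $\mathcal H$.
Finally, $d(X,Xh)\le d(X,\xi)+d(\xi h,Xh)$ gives~\eqref{eq:displacement}.
\end{proof}

\subsection{Boundary Points and Their Stabilizers}\label{sec:stabilizers}

With $e$ and $f$ as in Section~\ref{sec:decay}, consider the one-parameter subgroup
\begin{equation}\label{eq:boost}
h_\mu=I_p+(\mu-1)ee^\top+(\mu^{-1}-1)ff^\top\in\mathcal H,\qquad\mu>0.
\end{equation}
Replacing $e$ by $f$ replaces $h_\mu$ by $h_{1/\mu}$.
For $z\ne0$, let $\mathfrak a(z)$ be the span of all $x\wedge y$ with $x,y\in z^{\perp_Q}$.

\begin{proposition}\label{prop:limits}
The limit $\xi(X,e)=\lim_{\mu\to\infty}Xh_\mu$ exists in $\partial\M$.
It satisfies
\begin{equation}\label{eq:limit}
d\bigl(X,\xi(X,e)\bigr)\le70|Xe|^{-1/2},\qquad\xi(gXh_\mu,e)=g\,\xi(X,e)\quad(g\in\mathcal G),
\end{equation}
and $\mathfrak a(Xe)\subseteq\mathfrak s(\xi(X,e))$.
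\end{proposition}

\begin{proof}
For $1\le\mu\le2$, Proposition~\ref{prop:decay} and~\eqref{eq:displacement} give $d(Y,Yh_\mu)\le20|Ye|^{-1/2}$.
Summing over $Y=Xh_{2^j}$, $j\ge0$, proves the convergence and the bound.
The identity in~\eqref{eq:limit} follows from the definition.

Write $\xi=\xi(X,e)$.
Since $u^{\perp_Q}=V_1\oplus V^{\perp_Q}$, three kinds of generators $N$ span $\mathfrak a(u)$.

(\textit{a}) Let $N=w\wedge w'$ with $w,w'\in V^{\perp_Q}$.
Then $\exp(tN)$ fixes $X$, and hence $\xi$.

(\textit{b}) Let $N=Xc\wedge Xc'$ with $f^\top c=f^\top c'=0$.
Then
\[
\exp(tN)Xh_\mu=Xh_\mu\exp(t\varOmega_\mu),\qquad\varOmega_\mu=h_\mu^{-1}c\wedge h_\mu^{-1}c'.
\]
The matrices $\varOmega_\mu$ have a limit $\varOmega_\infty$.
By Proposition~\ref{prop:fibers}, $\exp(tN)\xi=\xi\exp(t\varOmega_\infty)=\xi$.

(\textit{c}) Let $N=Xc\wedge w$ with $f^\top c=0$ and $w\in V^{\perp_Q}$.
Use this $w$ in~\eqref{eq:Eichler}, and put $Y=X_\tau h_\mu$ with $\mu=\tau^2$.
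The curve $\sigma\mapsto X_\sigma h_\mu$ has speed at most $|w|/\mu$.
Thus $d(Y,Xh_\mu)\le|w|/\tau$, and $Y\to\xi$ as $\tau\to\infty$.
The vector $c_\mu=h_\mu^{-1}c$ satisfies $Yc_\mu=Xc$ and $|c_\mu|\le|c|$, and
\[
NY=Yc_\mu(w^\top QY)-\varrho\,w\,c_\mu^\top P.
\]
Here $|Y^*w|=|w^\top QY|=|\langle w,w\rangle|/\tau$.
Moreover, $\dist(w,V_\tau)\le|v|/\tau$, because $v+\tau w\in V_\tau$.
Both coordinates of $NY$ are therefore $O(1/\tau)$, and Lemma~\ref{lem:actions}(b) applies.
\end{proof}

\subsection{Classification}

\begin{theorem}\label{thm:completion}
Let $\Gq(P,Q)$ be noncompact with $p<n$, where $(P,Q)$ need not be normalized, and let $\beta>0$.
Every component $\M$ is incomplete and has finite diameter.
Moreover, the following statements hold.
\begin{enumerate}
\item If $P$ is not definite and $\nu(Q)\ge2$, then $\overline\M$ is the one-point compactification of $\M$.
This covers all skew-symmetric pairs.
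\item If $P$ is indefinite and $\nu(Q)=1$, then $\overline\M$ is compact, and $\partial\M$ has a Lipschitz map onto the sphere $S^{n-2}$.
\item If $P$ is definite, then $\partial\M$ has at least two points.
\end{enumerate}
\end{theorem}

\begin{proof}
All assertions are bi-Lipschitz invariant, so we normalize the pair.
Proposition~\ref{prop:upper} gives incompleteness.
Finite diameter follows from compactness in (a) and (b), and it is proved directly in (c).

(\textit{a}) Let $\xi=\xi(X,e)$, and let $z\ne0$ be isotropic and $Q$-orthogonal to $u$ and $v$.
The element $g_\tau=\exp(\tau\,z\wedge u)$ fixes $u$ and sends $v$ to $v+\tau z$.
It fixes $\xi$, since $z\wedge u\in\mathfrak a(u)$.
For $Y_\tau=g_\tau Xh_{\sqrt\tau}$, both vectors
\[
Y_\tau e=\sqrt\tau\,u,\qquad Y_\tau f=\sqrt\tau\,(z+v/\tau)
\]
tend to infinity.
By~\eqref{eq:limit}, the distances from $Y_\tau$ to $\xi(Y_\tau,e)=\xi$ and to $\xi(Y_\tau,f)$ tend to zero.
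Hence $\xi(Y_\tau,f)\to\xi$.
Proposition~\ref{prop:limits} gives $\mathfrak a(z+v/\tau)\subseteq\mathfrak s(\xi(Y_\tau,f))$.
The hyperplanes $(z+v/\tau)^{\perp_Q}$ converge to $z^{\perp_Q}$, so Lemma~\ref{lem:actions}(a) yields $\mathfrak a(z)\subseteq\mathfrak s(\xi)$.

Since $\nu(Q)\ge2$, there are two linearly independent choices $z$ and $z'$, and then $u,z,z'$ are independent.
Choose a basis $x_1,\dots,x_n$ whose first three coordinate functionals are $\langle u,\cdot\rangle$, $\langle z,\cdot\rangle$, and $\langle z',\cdot\rangle$.
Every pair $\{i,j\}$ misses one of the indices $1,2,3$.
Thus every $x_i\wedge x_j$ lies in $\mathfrak a(u)$, $\mathfrak a(z)$, or $\mathfrak a(z')$, and $\mathfrak s(\xi)=\mathfrak g$.
As $\mathcal G$ is connected and transitive, $\xi(X,e)$ does not depend on $X$.

It does not depend on $e$ either.
The isotropic unit vectors of $\R^n$ form a sphere or a product of two spheres of positive dimension.
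This is a connected analytic manifold that spans $\R^n$.
Given $e$ and $e'$, it therefore contains a vector $y$ with $y^\top Xe\ne0$ and $y^\top Xe'\ne0$.
The analogue of~\eqref{eq:boost} in $\mathcal G$ that stretches $y$ sends both $Xe$ and $Xe'$ to infinity, so~\eqref{eq:limit} identifies the two boundary points.

Now~\eqref{eq:large-column} and~\eqref{eq:limit} show that $d(X,\xi)\to0$ as $\|X\|_2\to\infty$.
This proves (a).

(\textit{b}) Changing both signs if necessary, we take $Q=\mathrm{blkdiag}(-1,I_{n-1})$ and $P=\mathrm{blkdiag}(-1,I_{p-1})$.
The stabilizer of the ray through $u$ has Lie algebra $\mathfrak a(u)+\R\,u\wedge v$.
It has finitely many components, and it is cocompact because the isotropic rays of a half cone form a sphere.
The flow of $u\wedge v$ moves $X$ along the curve $Xh_\mu$.
By Proposition~\ref{prop:limits}, the identity component of this stabilizer fixes $\xi(X,e)$.
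The orbit $\{\xi(X,e):X\in\M\}$ is therefore compact.

Let $e$ run through a basis of isotropic unit vectors.
By~\eqref{eq:limit}, every $X$ lies within $O(\|X\|_2^{-1/2})$ of the union of these $p$ compact orbits.
Hence $\M$ is totally bounded and $\overline\M$ is compact.

Write the first column of $X$ as $x=(x_0,\bar x)$, and let $\zeta(X)=\bar x/(1+|x_0|)$ be its image in the Poincar\'e ball.
Along a curve, $|\dot\zeta|^2=\langle\dot x,\dot x\rangle/(1+|x_0|)^2$.
If $\omega$ and $y$ are the first columns of $\varOmega$ and $U$, then
\[
\langle\dot x,\dot x\rangle=\omega^\top P\omega+y^\top Q(I_n-XX^*)y\le|\omega|^2+(1+\|X\|_2^2)|y|^2.
\]
Complete $X$ to a Lorentz matrix.
That matrix has norm $\exp(t)$, where $t\ge0$ and $\cosh t=|x_0|$, so $\|X\|_2\le2|x_0|$.
Thus $\zeta$ is Lipschitz.
It maps $\M$ onto the open unit ball, and $|\zeta|\to1$ at infinity.
By compactness, its extension maps $\partial\M$ onto $S^{n-2}$.

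(\textit{c}) We may take $P=I_p$, so that $B=0$ and $G=A\succeq I_p$.
For $\sigma=\tr(G)/p$, equation~\eqref{eq:grad} and Jensen's inequality give $\|\grad\sigma\|_X^2\ge4(\sigma^3-\sigma)/p$.
The sublevel sets of $\sigma$ are compact.
From any point, unit-speed steepest descent thus reaches $\{\sigma\le2\}$ within length $\sqrt p\,\varphi(2)$.
Hence the diameter is finite.

Since $\|X^\dagger\|_2\le1$, the map $X\mapsto XX^\dagger$ is Lipschitz.
Take $E\in\mathcal K$ with first column $x$, and a unit vector $y$ with $Qy=-y$.
Replacing $x$ by $x\cosh t+y\sinh t$ gives a curve in $\M$ with speed $(\cosh2t)^{-1/2}$.
It converges to boundary points as $t\to\pm\infty$.
These points differ, because the two limits of $XX^\dagger$ differ.
\end{proof}

\section{The Diameter}\label{sec:diameter}

In the one-point case, a detour through infinity joins any two points at cost at most $2L$.
This section shows that some pairs admit no shorter connection.

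\subsection{Principal Angles Along Short Curves}

Let $\Theta(X,Y)$ be the sum of the $p$ principal angles between the graphs $\mathrm{range}\left[\begin{smallmatrix}I_p\\X\end{smallmatrix}\right]$ and $\mathrm{range}\left[\begin{smallmatrix}I_p\\Y\end{smallmatrix}\right]$.
Qiu, Zhang, and Li~\cite{QZL} proved that every symmetric gauge function of the principal angles is a metric on the Grassmannian.
In particular, $\Theta$ obeys the triangle inequality.

Put $T_X=(I_n+XX^\top)^{-1/2}$ and $R_X=(I_p+X^\top X)^{-1/2}$.
The graph of $X$ and its complement have the orthonormal bases $\left[\begin{smallmatrix}I_p\\X\end{smallmatrix}\right]R_X$ and $\left[\begin{smallmatrix}-X^\top\\I_n\end{smallmatrix}\right]T_X$.
The sines of the angles are therefore the singular values of $T_X(Y-X)R_Y$.
Along a piecewise smooth curve, the triangle inequality gives
\begin{equation}\label{eq:Theta}
\Theta(X(0),X(\ell))\le\int_0^\ell\|T_X\dot XR_X\|_*\,\mathrm{d}t.
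\end{equation}

\begin{proposition}\label{prop:ball}
Let $\beta\ge1$.
If a curve of length at most $L$ joins $E\in\mathcal K$ to $Y\in\M$, then $\Theta(E,Y)<L\sqrt p+5k$.
\end{proposition}

\begin{proof}
Parametrize the curve $X(t)$ by arc length on $[0,\ell]$, and put
\[
\rho(t)=\varphi(s(X(t))),\qquad\eta(t)=\rho(t)-(L-t).
\]
By Proposition~\ref{prop:lower}, $\eta$ is Lipschitz and nondecreasing, with $\eta(0)=0$.
It measures how far the curve lags behind a fastest escape to infinity.

\textit{Step 1: Bound the integrand.}
By~\eqref{eq:coordinates}, $\dot X=(X\varOmega+U)-X\varDelta^\top U$.
The matrix $T_X[X,I_n]$ has orthonormal rows, $\|R_X\|_2\le1$, and $\|\varOmega\|_\F^2+\|U\|_\F^2\le1$.
Hence
\begin{equation}\label{eq:integrand}
\|T_X\dot XR_X\|_*\le\sqrt p+\|\varDelta\|_\F\|UR_X\|_\F.
\end{equation}
The last term vanishes where $s=1$.
At almost every other time,
\[
\|\dot X+\grad(\varphi\circ s)\|_X^2\le2+2\dot\rho=2\dot\eta.
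\]
Taking the second coordinate and using Proposition~\ref{prop:lower}, we get
\[
\Bigl\|U+\frac{\varDelta G}{\sqrt{k(s^3-s)}}\Bigr\|_\F\le\sqrt{2\dot\eta}.
\]
Since $\|G^{1/2}R_X\|_2\le1$, the second bound in~\eqref{eq:Delta-norms} yields $\|UR_X\|_\F\le s^{-1/2}+\sqrt{2\dot\eta}$.
The first bound in~\eqref{eq:Delta-norms} and~\eqref{eq:phi} turn~\eqref{eq:integrand} into
\begin{equation}\label{eq:speed}
\|T_X\dot XR_X\|_*\le\sqrt p+\sqrt{2k}+2k\frac{\sqrt{\dot\eta}}{\rho}.
\end{equation}

\textit{Step 2: Integrate.}
The Lipschitz function $q=\eta/\rho$ takes values in $[0,1]$, with $q<1$ for $t<L$.
By the arithmetic--geometric mean inequality,
\[
\dot q=\frac{\dot\eta(L-t)+\eta}{\rho^2}\ge2\sqrt{q(1-q)}\,\frac{\sqrt{\dot\eta}}\rho.
\]
Also $\dot\eta=0$ almost everywhere on $\{q=0\}$.
Therefore
\[
\int_0^\ell\frac{\sqrt{\dot\eta}}\rho\,\mathrm{d}t\le\int_0^1\frac{\mathrm{d}q}{2\sqrt{q(1-q)}}=\frac\pi2.
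\]
Now~\eqref{eq:Theta} and~\eqref{eq:speed} give $\Theta(E,Y)\le L\sqrt p+k(\varpi/\sqrt2+\pi)$, and $\varpi/\sqrt2+\pi=4.995\ldots<5$.
\end{proof}

\subsection{The Exact Value}

\begin{theorem}\label{thm:diameter}
Let $(P,Q)$ be normalized with $p<n$, $P$ not definite, and $\nu(Q)\ge2$.
\begin{enumerate}
\item For every $\beta>0$, $\diam\M\le\sqrt k\,\varpi$.
\item Let $\beta\ge1$, and let $E,E'\in\mathcal K$ satisfy $\Theta(E,E')\ge\varpi\sqrt{kp}+10k$.
Then $d(E,E')=\sqrt k\,\varpi$, and no curve in $\M$ attains this distance.
\item Such a pair exists if $\varrho=+1$ and $p\ge15$, or if $\varrho=-1$ and $p\ge26$.
\end{enumerate}
In particular, for even $n>p\ge26$ and $\beta\ge1$,
\[
\diam\mathrm{Sp}(p,n)=\sqrt2\,\varpi=\frac{\Gamma(1/4)^2}{2\sqrt\pi}.
\]
\end{theorem}

\begin{proof}
(\textit{a}) By Theorem~\ref{thm:completion}(a) and Proposition~\ref{prop:upper}, $d(X,Y)\le r(X)+r(Y)\le2L$.

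(\textit{b}) Suppose that a curve of length at most $2L$ joins $E$ and $E'$.
Apply Proposition~\ref{prop:ball} to its two halves.
This gives $\Theta(E,E')<2L\sqrt p+10k$, contrary to the hypothesis.
Every connecting curve is thus longer than $2L$, and (a) shows that the infimum is $2L$.

(\textit{c}) Let $D$ be a diagonal signature matrix with $m$ negative entries.
For $E\in\mathcal K$, the cosines of the angles between the graphs of $E$ and $ED$ are the singular values of $(I_p+D)/2$.
Hence $\Theta(E,ED)=m\pi/2$.

For $\varrho=-1$, take $D=-I_p=\exp(\pi J_p)\in\mathcal H$.
The inequality $p\pi/2\ge\varpi\sqrt{2p}+20$ holds for $p\ge26$.
For $\varrho=+1$, place the largest possible even number of negative entries in each definite block of $P$.
Then $D\in\mathcal H$ and $m\ge p-2$.
The inequality $(p-2)\pi/2\ge\varpi\sqrt p+10$ holds for $p\ge15$.

Finally, $\mathrm{Sp}(p,n)$ is connected, because the connected group $\Gq(J_n,J_n)$ acts transitively on it.
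\end{proof}

The maximal distance is also the typical distance between orthosymplectic matrices.

\begin{corollary}\label{cor:random}
Let $\beta\ge1$ and $p<n$, and let $E$ and $E'$ be independent, uniformly distributed orthosymplectic matrices in $\mathrm{Sp}(p,n)$.
With probability $1-O(p^{-2})$, uniformly in $n$ and $\beta$, we have $d(E,E')=\sqrt2\,\varpi$, and no shortest path joins $E$ and $E'$.
\end{corollary}

\begin{proof}
We have $T_E\succeq I_n/\sqrt2$, $R_{E'}=I_p/\sqrt2$, and $\|E-E'\|_2\le2$.
Bounding each angle below by its sine gives
\[
\Theta(E,E')\ge\tfrac12\|E-E'\|_*\ge\tfrac14\|E-E'\|_\F^2=\tfrac12\bigl(p-\tr(E^\top E')\bigr).
\]
Identify $\mathcal K$ with the complex Stiefel manifold of $(n/2)\times(p/2)$ matrices.
Then $\tr(E^\top E')$ is distributed as twice the real part of the sum of $p/2$ diagonal entries of a Haar unitary matrix of order $n/2$.
It has mean zero and variance $2p/n\le2$.
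By Chebyshev's inequality, the hypothesis of Theorem~\ref{thm:diameter}(b) fails with probability $O(p^{-2})$.
\end{proof}

\subsection{Consequences for Optimization}

\begin{corollary}\label{cor:optimization}
Under the hypotheses of Theorem~\ref{thm:completion}, the following statements hold.
\begin{enumerate}
\item At no point is the exponential map defined on the whole tangent space.
\item Every $C^2$ function $F:\M\to\R$ with bounded Riemannian Hessian is Lipschitz and bounded.
In the case of Theorem~\ref{thm:completion}(a), it has a finite limit as $\|X\|_\F\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
Statement (a) follows from incompleteness and the Hopf--Rinow theorem.
For (b), a bounded Hessian makes $\|\grad F\|_X$ Lipschitz.
Since the diameter is finite, the gradient is bounded.
Thus $F$ is Lipschitz and bounded, and it extends continuously to $\overline\M$.
\end{proof}

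For example, the trace objective $\tr(X^\top HX)$ with positive-definite $H$, which is tested in~\cite{PG}, has an unbounded Hessian.
So does every smooth coercive function of it, however slowly growing.
This does not affect convergence arguments that are confined to a compact sublevel set.

\begin{remark}
The collapse is not forced by having a Lyapunov-free projection.
Variant~(I) of~\cite{GSAS} has the same projection, and it replaces the last term of~\eqref{eq:metric} by $\|(I_n-XX^*)Z\|_\F^2$.
Its unit tangent vectors satisfy $\|Z\|_\F\le1+\|X\|_2/\sqrt\beta$.
By Gr\"onwall's inequality, curves of finite length stay bounded, so that metric is complete.
\end{remark}

\section{Conclusions and Perspectives}\label{sec:conclusion}

The canonical-like metric~\eqref{eq:metric} is complete only when $\Gq(P,Q)$ is compact or $p=n$.
In every other case, each component has finite diameter.
Infinity is a single point exactly when $P$ is not definite and $\nu(Q)\ge2$.
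For normalized pairs of this kind, the diameter is at most $\sqrt k\,\varpi$, and this constant cannot be lowered.

Two questions are left open.
First, we have not computed the diameter for $\beta<1$ or below the thresholds of Theorem~\ref{thm:diameter}(c), which we do not claim to be optimal.
For $\beta\ge1$ and these small values of $p$, our bounds place it between $L$ and $2L$.
Second, the boundary for definite $P$ remains to be described.

\end{document}
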